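# Hypercube segmentation without expanders

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the hypercube segmentation problem one is given a set of $m$ vertices of $\{0,1\}^d$, and has to choose $k$ centers in the cube so as to maximize the total number of coordinates in which the given vertices agree with their nearest centers. A theorem of Alon and Sudakov states that, for fixed $k$ and $\epsilon>0$, a $(1-\epsilon)$-approximation can be found deterministically in linear time. Their argument rests on explicit expanders and a large deviation inequality for random walks on them.

We give a short, self-contained proof that uses only elementary linear algebra and a variance computation. A variant of Liberty's Frequent Directions procedure compresses the input to $O(k/\epsilon^2)$ vectors, and the centers are found among the sign patterns of small integer combinations of these vectors. The running time is $2^{O(k^2/\epsilon^2)}md$.

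## 1 Introduction

Segmentation problems, introduced by Kleinberg, Papadimitriou and Raghavan [13], model a company that can offer only $k$ policies and serves each customer with the one that suits that customer best. When customers and policies are lists of binary preferences, this gives the following problem. Write $P\odot c$ for the number of coordinates in which $P$ and $c$ agree.

THE HYPERCUBE SEGMENTATION PROBLEM: The input is a set $S\subset\{0,1\}^d$ of $m$ customers. A solution consists of policies $P_1,\ldots,P_k\in\{0,1\}^d$ and a partition of $S$ into (possibly empty) segments $S_1,\ldots,S_k$. Its value, which is to be maximized, is

$$\sum_{i=1}^k\sum_{c\in S_i}P_i\odot c .$$

The problem is NP-hard already for $k=2$, as stated in [13] and proved by Feige [5]. For fixed $k$, a polynomial time $0.828$-approximation appears in [13]. The main result of Alon and Sudakov [1] is a deterministic $(1-\epsilon)$-approximation, with stated running time $e^{O(k^2\ln k/\epsilon^2)}md$. They first analyze random sampling by a tail estimate in each coordinate. They then repeat the analysis for samples produced by walks on an expander, using Gillman's inequality [9] and the Ramanujan graphs of [15, 16].

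Here we prove their theorem directly, with a slightly better dependence on $k$. Time is measured on a random access machine with unit cost arithmetic on integers of logarithmic length.

**Theorem 1.1** *For every $k\ge1$ and $0<\epsilon<1$, a solution of the hypercube segmentation problem whose value is at least $1-\epsilon$ times the optimum can be found deterministically in time $2^{O(k^2/\epsilon^2)}md$.*

The proof needs no sampling of customers, no tail estimates and no expanders, and it relies on none of the cited results. It also makes the linear running time explicit. The deterministic algorithm in [1] evaluates $\Theta(m)$ samples against all of $S$, so for fixed $k$ and $\epsilon$ a literal implementation takes time of order $m^2d$. The number of solutions evaluated here depends only on $k$ and $\epsilon$.

Several of the ideas are borrowed. Searching exhaustively in a low rank approximation of the input goes back to Frieze and Kannan [7]; see [4] for clustering. The decomposition of [7] can be computed deterministically in linear or nearly linear time [2, 6, 12], but those algorithms again use expanders. Our compression step is instead a version of Liberty's Frequent Directions [14, 8], which extends the counting algorithm of Misra and Gries [17]. We replace its singular value decompositions by plane rotations, as in the one-sided Jacobi method [10], and count the rotations with a product of the kind used in the study of that method [3]. What we add is this elementary implementation, and the observation that its output gives a short list containing a good policy for every possible segment.

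Section 2 contains the proof of Theorem 1.1, and Section 3 contains two remarks.

## 2 The hypercube segmentation problem

We first show how to solve the problem given a small sketch of the input, and then how to compute the sketch.

### 2.1 Policies from a sketch

Identify the cube with $\{-1,1\}^d$, so that $P\odot c=(d+\langle P,c\rangle)/2$. Let $\|\cdot\|$ denote the Euclidean norm, and let $\operatorname{sgn}y$ be the vector of signs of the coordinates of $y$, with $\operatorname{sgn}0=1$. For $T\subset S$ put $s_T=\sum_{c\in T}c$. The value of a policy $P$ on $T$ is

$$f(P,T)=\tfrac12\big(d|T|+\langle P,s_T\rangle\big).$$

In particular, the optimum is at least $f(\operatorname{sgn}s_S,S)\ge md/2$.

To serve $T$ well it suffices to approximate $s_T$, since for every policy $P$ and every $y\in\mathbf R^d$,

$$f(P,T)-f(\operatorname{sgn}y,T)\le\|s_T-y\|_1\le\sqrt d\,\|s_T-y\|. \tag{1}$$

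Indeed, write $s=s_T$. Coordinate $t$ contributes at most $|s_t|$ to the left side. Its contribution can be positive only if $s_ty_t\le0$, and then $|s_t|\le|s_t-y_t|$.

Let $l\ge2$ be an integer and put $\delta=4md/l$. Call $b_1,\ldots,b_l\in\mathbf R^d$ a *sketch* of $S$ if $\sum_j\|b_j\|^2\le md$ and

$$\sum_{c\in S}\langle c,z\rangle^2\le\sum_{j=1}^l\langle b_j,z\rangle^2+\delta\|z\|^2\qquad\text{for all }z\in\mathbf R^d. \tag{2}$$

Lemma 2.2 below computes a sketch in time $O(l^5md)$.

**Algorithm C$(k,\epsilon)$**

**Input:** A set $S\subset\{-1,1\}^d$ of size $m$.

1. Compute a sketch $b_1,\ldots,b_l$ of $S$, where $l=\lceil20k/\epsilon^2\rceil$.
2. List the policies $\operatorname{sgn}(n_1b_1+\cdots+n_lb_l)$ for all $n\in\mathbf Z^l$ with $\|n\|_1\le2l$.
3. For each $k$-tuple of listed policies, assign every customer to a policy of the tuple with largest overlap, and compute the value of this solution.

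**Output** the best solution found.

Since $\sum_{n\in\mathbf Z^l}2^{-\|n\|_1}=3^l$, the list has at most $2^{2l}3^l=12^l$ entries. The running time is therefore

$$O\big(l^5md+12^l\,ld+12^{kl}kmd\big)=2^{O(k^2/\epsilon^2)}md .$$

The quality of the output is controlled by the next lemma.

**Lemma 2.1** *Let $b_1,\ldots,b_l$ be a sketch of $S$. For every nonempty $T\subset S$ there are $h>0$ and $n\in\mathbf Z^l$ with $\|n\|_1\le2l$ such that*

$$\Big\|s_T-h\sum_jn_jb_j\Big\|^2\le\frac{5md\,|T|}{l}.$$

**Proof.** The linear map $z\mapsto\delta z+\sum_j\langle b_j,z\rangle b_j$ is positive definite, and hence onto. Thus for some $z$,

$$s_T=\delta z+\sum_jx_jb_j,\qquad\text{where }x_j=\langle b_j,z\rangle .$$

Put $q=\langle s_T,z\rangle=\delta\|z\|^2+\|x\|^2$. By Cauchy–Schwarz and (2),

$$q^2\le|T|\sum_{c\in T}\langle c,z\rangle^2\le|T|\,q,$$

so $q\le|T|$. Take $h=\sqrt{|T|/l}$. Then $\|x/h\|_1\le\sqrt{lq}/h\le l$.

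Round each $x_j/h$ up or down to an integer $n_j$, independently at random, so that $E(n_j)=x_j/h$. Every outcome satisfies $\|n\|_1\le2l$, and

$$E\,\Big\|s_T-h\sum_jn_jb_j\Big\|^2=\delta^2\|z\|^2+h^2\sum_j\operatorname{Var}(n_j)\|b_j\|^2\le\delta|T|+h^2md=\frac{5md\,|T|}{l}.$$

Some outcome is therefore as required. □

Now let $(P_i,S_i)$, $1\le i\le k$, be an optimal solution, and apply the lemma to each nonempty $S_i$. The factor $h$ does not affect signs, so by (1) some listed policy $Q_i$ satisfies

$$f(P_i,S_i)-f(Q_i,S_i)\le d\sqrt{5m|S_i|/l}.$$

If $S_i$ is empty, any listed policy will do. Since $\sum_i\sqrt{|S_i|}\le\sqrt{km}$, the total loss is at most $md\sqrt{5k/l}\le\epsilon md/2$, which is at most $\epsilon$ times the optimum. Step 3 tries the tuple $(Q_1,\ldots,Q_k)$ with an assignment at least as good as $S_1,\ldots,S_k$. To prove Theorem 1.1 it remains only to compute the sketch.

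### 2.2 Sketching via rotations

The idea, taken from [14], is that shortening $l$ nearly orthogonal vectors together removes much total weight, but little in any one direction.

**Lemma 2.2** *For every $l\ge2$, a sketch of $S$ can be computed deterministically with $O(l^5md)$ operations on integers of $O(\log(lmd))$ bits. Its coordinates are integer multiples of $\eta=1/(20l^5m)$.*

**Proof.** We first use exact arithmetic. Put $\tau=d/l$, and maintain a sequence $L$ of vectors, initially the members of $S$. While $L$ has at least $l$ members, take its first $l$ members and apply to them the first possible move among the following.

* **Delete.** If one of them has $\|b\|^2<\tau$, remove it.
* **Rotate.** If two of them have $|\langle u,v\rangle|>\|u\|\|v\|/l$, replace these by the orthogonal vectors $u\cos\theta+v\sin\theta$ and $v\cos\theta-u\sin\theta$, where $\cot2\theta=(\|u\|^2-\|v\|^2)/(2\langle u,v\rangle)$.
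* **Shrink.** Replace each of the $l$ vectors $b$ by $b\sqrt{1-\tau/\|b\|^2}$.

At the end, pad $L$ with zero vectors to length $l$.

*The number of moves.* There are at most $m$ deletions. The weight $\sum_{b\in L}\|b\|^2$ starts at $md$, never increases, and drops by $l\tau=d$ at each shrink. So there are at most $m$ shrinks.

To count rotations, consider $\Phi=\prod_{b\in L}(1+\|b\|^2/\tau)\ge1$. Initially $\Phi=(1+l)^m\le e^{lm}$, and deletions and shrinks do not increase it. A rotation preserves $\|u\|^2+\|v\|^2$ and the Gram determinant $\|u\|^2\|v\|^2-\langle u,v\rangle^2$. Hence it lowers $(\tau+\|u\|^2)(\tau+\|v\|^2)$ by

$$\langle u,v\rangle^2>\frac{\|u\|^2\|v\|^2}{l^2}\ge\frac{(\tau+\|u\|^2)(\tau+\|v\|^2)}{4l^2},$$

where we used $\|u\|^2,\|v\|^2\ge\tau$. Thus each rotation multiplies $\Phi$ by at most $e^{-1/(4l^2)}$. There are therefore at most $4l^3m$ rotations, and at most $5l^3m$ moves in all. Each move takes $O(l^2d)$ operations.

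*The error.* Fix a unit vector $z$ and follow $F=\sum_{b\in L}\langle b,z\rangle^2$. A rotation preserves $F$, and a deletion lowers it by at most $\tau$. A shrink lowers it by $\tau\sum_j\langle e_j,z\rangle^2$, where $e_1,\ldots,e_l$ are unit vectors with $|\langle e_i,e_j\rangle|\le1/l$ for $i\ne j$. The last sum is at most the largest eigenvalue of their Gram matrix. This is at most $2$, because the absolute values in each row add up to at most $2$. Altogether $F$ drops by at most $3m\tau$. As $\delta=4m\tau$, this proves (2) with $m\tau$ to spare.

*Finite precision.* In each move, compute every new coordinate to within $\eta$ as a multiple of $\eta$, and then, if it is nonzero, move it by $\eta$ towards zero. No stored vector is longer than the exact result of the move, so the bounds on the weight, on $\Phi$ and on the number of moves still hold. At most $5l^4m$ vectors are rounded. Each has length at most $\sqrt{md}$ and moves by at most $2\eta\sqrt d$. Rounding therefore lowers $F$ by at most $5l^4m\cdot4\eta d\sqrt m\le m\tau$ in total, and (2) still holds.

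All numbers now have $O(\log(lmd))$ bits, and the tests that select a move can be made exactly after squaring. The coefficients of a move require $O(l)$ square roots, each found to the needed accuracy in $O(\log(lmd))$ bisection steps. Since $m\le2^d$, this is within the $O(l^2d)$ operations allowed for the move. □

This completes the proof of Theorem 1.1.

## 3 Concluding remarks

The list in Step 2 is built without reference to a partition. For every $l\ge2$ it has at most $12^l$ entries, and for every $T\subset S$ it contains a policy whose value on $T$ is within $d\sqrt{5m|T|/l}$ of the best possible.

Inequality (1) also shortens the analysis of the randomized algorithm of [1], which has a better dependence on $k$. That algorithm draws $l$ independent uniform customers $c_1,\ldots,c_l$ and tries the majority policies of all their partitions into $k$ parts, in time $O(k^{l+1}md)$. One of the tuples it tries is $(\operatorname{sgn}y_1,\ldots,\operatorname{sgn}y_k)$, where $y_i=\frac ml\sum_{t:\,c_t\in S_i}c_t$ and the $S_i$ are the optimal segments. Here $E(y_i)=s_{S_i}$, and the usual variance computation for a sample mean (see, e.g., [11]) gives

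$$E\|y_i-s_{S_i}\|^2\le\frac{m^2}{l^2}\cdot l\cdot\frac{|S_i|}{m}\,d=\frac{md\,|S_i|}{l}.$$

By (1) and Cauchy–Schwarz, the expected total loss is at most $md\sqrt{k/l}$. Hence $l=\lceil4k/\epsilon^2\rceil$ gives an expected value of at least $1-\epsilon$ times the optimum.
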